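\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{stmaryrd}

\newtheorem{defn}{Definition}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{fact}[defn]{Fact}
\newtheorem{coro}[defn]{Corollary}

\newcommand{\mods}[1]{\llbracket #1\rrbracket}
\newcommand{\Min}{\textit{Min}}

\begin{document}

\mainmatter

\title{Optimal Tests for the Relevance of Priority Graph Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
A transformation of priority graphs is relevant when it represents an operator on preference models. Souza and Moreira characterised relevance as the preservation of $\psi$-equivalence of graphs for every formula $\psi$, which makes $2^{2^n}$ conditions over $n$ propositional letters. For $n\geq 2$, we determine exactly which sets of formulas suffice, when any given combination of six postulates of iterated revision is assumed on the model of all valuations. There are only two cases. If the first two Darwiche--Pearl postulates are both assumed, the optimal number of formulas is the least $t$ with $\binom{t}{\lfloor t/2\rfloor+1}\geq 2^n$, which is $n+\frac12\log_2 n+O(1)$, and the optimal total length is $2n+O(1)$. Otherwise, the optimal number is the least size of a set carrying a 2-cover-free family of $2^n$ subsets, which lies between $3.1n$ and $5.6n$ for large $n$, and the optimal total length is $\Theta(n^2)$. It also follows that two formulas, chosen according to the input, single out Lexicographic Revision among the Darwiche--Pearl revisions.
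\end{abstract}

\section{Introduction}
\label{sec:intro}

Iterated Belief Change is usually described by operations on plausibility orders over possible worlds \cite{darwiche}. An agent, however, is more naturally equipped with a belief base, that is, with some formulas and some priorities among them. Priority graphs \cite{andreka,liu} connect the two descriptions: a graph of formulas induces an order on every set of worlds, and several operators of Dynamic Preference Logic can be carried out by rewriting the graph.

An arbitrary way of rewriting graphs need not define any operator on models, since it may treat differently two graphs that induce the same model. Souza, Moreira and Vieira~\cite{aaai} call \emph{relevant} the transformations that do define one. The problem of recognising them was answered by Souza and Moreira~\cite{source}, for models whose worlds are valuations. Two graphs are $\psi$-equivalent when they order the models of $\psi$ alike, and a transformation is relevant if, and only if, it preserves $\psi$-equivalence for every propositional formula $\psi$.

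This condition is a one-agent form of Arrow's independence of irrelevant alternatives \cite{arrow}, and it is known in Social Choice that such conditions are redundant. Blau~\cite{blau} derives independence for pairs from independence for all proper subsets of one larger size, and Campbell and Kelly~\cite{campbell} study the sets of alternatives that suffice to determine the outcome on a pair. Over $n$ letters, Blau's argument reduces the $2^{2^n}$ formulas to the $2^n$ that exclude one valuation each. In Belief Change, independence conditions have been used to characterise Lexicographic Revision and its relatives \cite{glaister,chandler}, but they are imposed there on pairs of worlds throughout the model. We know of no earlier work determining how few instances are enough.

In this work, we find how far the characterisation of Souza and Moreira can be improved. Call a set of formulas $\Psi$ a \emph{test} for a set of postulates if every transformation that satisfies the postulates on the model of all valuations, and preserves $\psi$-equivalence for all $\psi\in\Psi$, is relevant. We characterise the tests for every subset of the six postulates \textsc{Faith}, \textsc{DP1}--\textsc{DP4} and \textsc{Ind}. For $n\geq2$ letters and arbitrary preorders, the answer depends only on whether \textsc{DP1} and \textsc{DP2} are both assumed.

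\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & \ \textsc{DP1} and \textsc{DP2} assumed\ & otherwise\\ \hline
$\Psi$ must split & every tripartition & every triple of worlds\\
fewest formulas & \ least $t$ with $\binom{t}{\lfloor t/2\rfloor+1}\geq2^n$\ & least $t$ with $f(t)\geq 2^n$\\
least total length\ & between $2n$ and $2n+3$ & \ between $2n^2$ and $4n(n-1)$
\end{tabular}
\end{center}

Here $f(t)$ is the largest size of a 2-cover-free family on $t$ points. With ten letters, for instance, 13 formulas do the work of $2^{1024}$ under \textsc{DP1} and \textsc{DP2}, and no 12 formulas do.

The left column is our main result. Its tests can be too small for the Social Choice argument, which isolates each pair of worlds by intersecting sets. We show instead that a failure of relevance on one pair spreads, until it yields a partition of the worlds into three parts that no formula of the test splits. Conversely, from each such partition we construct a revision that satisfies all six postulates, passes the test, and is not relevant.

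The text proceeds as follows. Section~\ref{sec:ibr} recalls the postulates, and Section~\ref{sec:graphs} presents priority graphs and defines tests. In Section~\ref{sec:tests}, we characterise the tests, compute their optimal size and length, and apply the characterisation to Lexicographic Revision. Section~\ref{sec:final} discusses the scope of the results.

\section{Postulates for Iterated Belief Change}
\label{sec:ibr}

We fix a set $P$ of $n\geq 2$ propositional letters and call \emph{worlds} the elements of $\Omega=2^P$. Formulas are built with $\neg$, $\wedge$ and $\vee$, and $\mods{\varphi}$ is the set of worlds satisfying $\varphi$. Every subset of $\Omega$ has this form.

A belief state is a preorder $\leq$ on $\Omega$, not necessarily total, in which lower worlds are more plausible. We write $<$ for its strict part and $\Min_\leq S$ for the set of minimal elements of $S$. Two worlds are \emph{tied} if $u\leq v$ and $v\leq u$. Two preorders \emph{agree on} $S$ if their restrictions to $S$ are equal.

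Suppose that an input $\varphi$ changes $\leq$ into a preorder $\leq^*$. Throughout the paper, we write $X=\mods{\varphi}$ and $Y=\Omega\setminus X$. We consider the semantic form of the AGM requirements, the four postulates of Darwiche and Pearl~\cite{darwiche}, and the postulate of Booth and Meyer~\cite{booth} and Jin and Thielscher~\cite{jin}. In the last three, $x$ ranges over $X$ and $y$ over $Y$.

\begin{itemize}
\item[] (\textsc{Faith}) If $X\neq\emptyset$, then $\Min_{\leq^*}\Omega=\Min_\leq X$.
\item[] (\textsc{DP1}) $\leq^*$ and $\leq$ agree on $X$.
\item[] (\textsc{DP2}) $\leq^*$ and $\leq$ agree on $Y$.
\item[] (\textsc{DP3}) If $x<y$, then $x<^*y$.
\item[] (\textsc{DP4}) If $x\leq y$, then $x\leq^*y$.
\item[] (\textsc{Ind}) If $x\leq y$, then $x<^*y$.
\end{itemize}

The letter $\Pi$ always denotes a subset of these six postulates. All of them are satisfied by the following operation.

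\begin{defn}[Lexicographic Revision \cite{nayak}]
The Lexicographic Revision of $\leq$ by $\varphi$ is the preorder that agrees with $\leq$ on $X$ and on $Y$, and puts every world of $X$ strictly below every world of $Y$.
\end{defn}

In one situation the postulates leave no choice about the comparison of $X$ with $Y$.

\begin{fact}\label{fact:tied}
Assume \textsc{Faith} and \textsc{DP1}. If all worlds of $X$ are tied in $\leq$, then $x<^*y$ for all $x\in X$ and $y\in Y$.
\end{fact}
\begin{proof}
We may suppose $X\neq\emptyset$. By \textsc{Faith}, $\Min_{\leq^*}\Omega=X$. As $\Omega$ is finite, each $y\in Y$ is then strictly above some world of $X$. By \textsc{DP1}, the worlds of $X$ are still tied. \qed
\end{proof}

\section{Priority Graphs and Relevance}
\label{sec:graphs}

We now recall how belief states are presented by bases.

\begin{defn}\cite{liu}
A priority graph, or P-graph, is a pair $G=\langle\Phi,\prec\rangle$ consisting of a finite set of formulas and a strict partial order on it. It defines a preorder on $\Omega$ by
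\[
u\leq_G v \quad\mbox{iff}\quad \forall\xi\in\Phi:\ (v\vDash\xi\Rightarrow u\vDash\xi)\ \mbox{ or }\ \exists\chi\prec\xi:\ (u\vDash\chi\mbox{ and }v\nvDash\chi).
\]
\end{defn}

A preference model in the sense of \cite{source} is a set $W\subseteq\Omega$ with a preorder. It is \emph{induced} by $G$ if its preorder is the restriction of $\leq_G$ to $W$. Taking one formula for each class of tied worlds, with priorities copied from $<$, gives the following representation result.

\begin{fact}\label{fact:rep}\cite{source}
Every preorder on $\Omega$ is $\leq_G$ for some P-graph $G$.
\end{fact}

A \emph{transformation} is any function $\dagger$ that takes a P-graph $G$ and a formula $\varphi$ to a P-graph $\dagger(G,\varphi)$. When $\dagger$ and $\varphi$ are understood, we write $\leq_G^*$ for the preorder that $\dagger(G,\varphi)$ defines on $\Omega$.

\begin{defn}\cite{aaai}
A transformation $\dagger$ is relevant if there is an operator $\star$ on preference models, leaving their sets of worlds unchanged, such that $\dagger(G,\varphi)$ induces $\star(M,\varphi)$ whenever $G$ induces $M$.
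\end{defn}

Two graphs $G$ and $H$ are $\psi$-equivalent exactly when $\leq_G$ and $\leq_H$ agree on $\mods{\psi}$ \cite{source}. Since only the models of $\psi$ matter, we identify $\psi$ with $\mods{\psi}$, except when we measure its length.

\begin{defn}
A transformation $\dagger$ passes $S\subseteq\Omega$ at $\varphi$ if, whenever $\leq_G$ and $\leq_H$ agree on $S$, so do $\leq_G^*$ and $\leq_H^*$. It is relevant at $\varphi$ if it passes every $S\subseteq\Omega$ at $\varphi$.
\end{defn}

In these terms, the result that we wish to improve reads as follows.

\begin{prop}\label{prop:source}\cite{source}
A transformation is relevant iff it is relevant at every input.
\end{prop}

A preorder is determined by its restrictions to pairs. Thus, a transformation is relevant at $\varphi$ as soon as it passes all two-element sets at $\varphi$.

\subsection{Tests}

We need to speak of the postulates satisfied by a transformation before knowing that it is relevant. We do so on the model of all valuations, which is the usual setting of Belief Change: $\dagger$ \emph{satisfies} a postulate if, for all $G$ and $\varphi$, the change from $\leq_G$ to $\leq_G^*$ does.

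\begin{defn}
A set of formulas $\Psi$ is a test for $\Pi$ if every transformation that satisfies $\Pi$ and passes all members of $\Psi$ at all inputs is relevant. It is a test for $\Pi$ at $\varphi$ if every transformation that satisfies $\Pi$ and passes all members of $\Psi$ at $\varphi$ is relevant at $\varphi$.
\end{defn}

A set is a test iff it is a test at every input. One direction is immediate from Proposition~\ref{prop:source}. For the other, a counterexample at $\varphi$ can be completed by performing Lexicographic Revision at all other inputs, where it then satisfies every postulate and passes every set. By Fact~\ref{fact:rep}, we may therefore specify a counterexample by giving one set $X$ and one map $\leq\ \mapsto\ \leq^*$ on preorders.

\section{Testing the Relevance of a Transformation}
\label{sec:tests}

Both of our characterisations are stated in terms of the following notion.

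\begin{defn}
A set $S\subseteq\Omega$ splits a triple $(x,y,z)$ of distinct worlds if $x,y\in S$ and $z\notin S$. A tripartition is an ordered partition $(A,B,K)$ of $\Omega$ into three nonempty sets, and $S$ splits it if $S$ splits some triple in $A\times B\times K$. A set of formulas splits a triple, or a tripartition, if one of its members does.
\end{defn}

So $\Psi$ fails to split $(A,B,K)$ precisely when every member of $\Psi$ that meets both $A$ and $B$ contains $K$. Asking that every tripartition be split is a directed analogue of the tightness of hypergraphs \cite{arocha}.

\subsection{Tests that must split every triple}

Our first tool is the interpolation argument from Social Choice \cite{blau,campbell}, which we spell out for preorders.

\begin{prop}\label{prop:meet}
If $\dagger$ passes $S$ and $T$ at $\varphi$, then it passes $S\cap T$ at $\varphi$.
\end{prop}
\begin{proof}
Let $\leq_G$ and $\leq_H$ agree on $S\cap T$. Let $\leq$ be the reflexive and transitive closure, on $\Omega$, of the union of $\leq_G$ restricted to $S$ and $\leq_H$ restricted to $T$.

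Consider a path of such steps between two worlds of $S$. Each maximal run of $\leq_H$-steps has both ends in $S\cap T$, so it can be replaced by one $\leq_G$-step. Hence $\leq$ agrees with $\leq_G$ on $S$. By symmetry, it agrees with $\leq_H$ on $T$.

Take a graph $J$ defining $\leq$. Then $\leq_J^*$ agrees with $\leq_G^*$ on $S$ and with $\leq_H^*$ on $T$. Thus $\leq_G^*$ and $\leq_H^*$ agree on $S\cap T$. \qed
\end{proof}

Unless \textsc{DP1} and \textsc{DP2} are both available, taking intersections is the only way of saving formulas.

\begin{theo}\label{teo:triples}
Suppose that $\Pi$ does not contain both \textsc{DP1} and \textsc{DP2}. Then $\Psi$ is a test for $\Pi$ iff it splits every triple of distinct worlds.
\end{theo}
\begin{proof}
If $\Psi$ splits every triple, each pair $\{x,y\}$ is the intersection of the members of $\Psi$ containing it, and there is at least one such member. By Proposition~\ref{prop:meet}, a transformation that passes all members of $\Psi$ passes all pairs, so it is relevant.

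Now suppose that $(x,y,z)$ is not split, so every $S\in\Psi$ that contains $x$ and $y$ also contains $z$.

Assume first that $\textsc{DP2}\notin\Pi$. Choose a fourth world $a$ and put $X=\{a\}$. Fix a linear order $L_0$ of $\Omega$ that begins with $a,x,y$, and obtain $L_1$ from it by exchanging $x$ and $y$. Let $\leq^*$ be $L_1$ if $z<x$, and $L_0$ otherwise. Since $a$ is strictly below all other worlds in both orders, the five postulates other than \textsc{DP2} hold.

Let $S\in\Psi$. If $S$ omits $x$ or $y$, then $L_0$ and $L_1$ agree on $S$. Otherwise $x,z\in S$, and the restriction of $\leq$ to $S$ determines $\leq^*$. So $S$ is passed. The pair $\{x,y\}$ is not, as shown by one order with $z<x<y$ and another with $x<y<z$.

Assume next that $\textsc{DP1}\notin\Pi$. Put $X=\Omega$, and let $u\leq^*v$ iff
\[
u=v,\quad\mbox{or}\quad u<v,\quad\mbox{or}\quad \bigl(\{u,v\}=\{x,y\},\ x\mbox{ and }y\mbox{ are tied, and }z<x\bigr).
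\]
This relation is contained in $\leq$. A composition of two of its steps is in $<$ if either step is, and otherwise it is an equality or a step of the third kind. So $\leq^*$ is a preorder. Its strict part is $<$, which gives \textsc{Faith}, and the postulates that mention $Y$ hold vacuously.

The third clause only concerns sets containing $x$ and $y$, and those in $\Psi$ contain $z$. So every member of $\Psi$ is passed. The pair $\{x,y\}$ is not, as shown by tying $x$ with $y$ and putting $z$ first below them and then above them. \qed
\end{proof}

When no postulate is assumed, the first counterexample can be used at any input. In that case, adapting the test to the input saves nothing.

\subsection{Tests that must split every tripartition}

Both counterexamples above alter a single pair of worlds. Under \textsc{DP1} and \textsc{DP2}, whatever happens to a world also happens to the worlds tied with it on the same side of the input. This makes failures of relevance harder to hide. The next construction shows where they can still be hidden: the worlds of a set $K$ serve as landmarks, which decide how far the other worlds move.\footnote{Limiting a revision by a point of reference is also the idea behind revision by comparison \cite{ferme} and bounded revision \cite{rott}, where the reference is a second input sentence.}

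\begin{prop}\label{prop:landmark}
Let $(A,B,K)$ be a tripartition with $A\subseteq X$ and $B\subseteq Y$. There is a transformation satisfying \textsc{DP1}--\textsc{DP4} and \textsc{Ind} that is not relevant at $\varphi$, but passes at $\varphi$ every set that does not split $(A,B,K)$. It takes total preorders to total preorders and, if $K\cap X\neq\emptyset$, it also satisfies \textsc{Faith}.
\end{prop}
\begin{proof}
Given $\leq$, we classify worlds by their position relative to $K$.
\begin{itemize}
\item A world $x\in X$ is \emph{low} if $x\leq k$ for some $k\in K\cap X$, and \emph{free} if $k<x$ for all $k\in K\cap X$.
\item A world $y\in Y$ is \emph{high} if $k\leq y$ for some $k\in K\cap Y$, and \emph{free} if $y<k$ for all $k\in K\cap Y$.
\end{itemize}
A free world is neither low nor high. Let $\leq^*$ agree with $\leq$ on $X$ and on $Y$, and for $x\in X$ and $y\in Y$ put
\begin{align}
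x\leq^*y &\quad\mbox{iff}\quad x\mbox{ is low, or }y\mbox{ is high, or }x\leq y;\label{eq:xy}\\
y\leq^*x &\quad\mbox{iff}\quad x\mbox{ and }y\mbox{ are free and }y<x.\label{eq:yx}
\end{align}

\emph{Transitivity.} Condition (\ref{eq:xy}) survives replacing $x$ by $x'\leq x$ in $X$, or $y$ by $y'\geq y$ in $Y$. Condition (\ref{eq:yx}) survives replacing $x$ by $x'\geq x$ in $X$, or $y$ by $y'\leq y$ in $Y$. It remains to consider two steps that both change side. If $x\leq^*y\leq^*x'$, then $y$ and $x'$ are free and $y<x'$. As $y$ is not high, either $x\leq k<x'$ for some $k\in K\cap X$, or $x\leq y<x'$. In both cases $x\leq^*x'$. If $y\leq^*x\leq^*y'$, then $y$ and $x$ are free and $y<x$. As $x$ is not low, either $y<k\leq y'$ for some $k\in K\cap Y$, or $y<x\leq y'$. In both cases $y\leq^*y'$.

\emph{Postulates.} \textsc{DP1} and \textsc{DP2} hold by definition. Conditions (\ref{eq:xy}) and (\ref{eq:yx}) exclude each other, so (\ref{eq:xy}) always gives $x<^*y$. This yields \textsc{Ind}, and with it \textsc{DP3} and \textsc{DP4}. If $\leq$ is total, every world that is not free is low or high, so one of the two conditions holds and $\leq^*$ is total.

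Suppose that there is some $k\in K\cap X$. It is low, so no world of $Y$ is $\leq^*$-minimal. A world of $\Min_\leq X$ is not free, so no world of $Y$ is $\leq^*$-below it. Together with \textsc{DP1}, this gives \textsc{Faith}.

\emph{Sets passed.} Suppose that $S$ does not split $(A,B,K)$, and take $x\in S\cap X$ and $y\in S\cap Y$. If $x\in K$, then $x$ is low, and if $y\in K$, then $y$ is high. In these cases $x<^*y$, whatever $\leq$ may be. Otherwise $x\in A$ and $y\in B$, so $K\subseteq S$, and both conditions mention only worlds of $S$. Pairs on the same side keep their order. Hence $S$ is passed.

\emph{Failure of relevance.} Take $x\in A$, $y\in B$, and a linear order with $y<x$ in which $K\cap X$ comes first and $K\cap Y$ comes last. Both $x$ and $y$ are free, so $y<^*x$. Now move one world $k\in K$ to the last place if $k\in X$, or to the first place if $k\in Y$. Then $x$ is low or $y$ is high, so $x<^*y$. The two orders agree on $\{x,y\}$, which is therefore not passed. \qed
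\end{proof}

We now show that these tripartitions account for every failure of a test. Say that $(A,B,K)$ is \emph{adapted} to $\varphi$ and $\Pi$ if $A\subseteq X$, $B\subseteq Y$ and, in case $\textsc{Faith}\in\Pi$, also $K\cap X\neq\emptyset$.

The proof uses one operation on preorders. Given $S\subseteq\Omega$, $x_0\in S\cap X$ and $y_0\in S\cap Y$, let $g:\Omega\to S$ fix each world of $S$, send $X\setminus S$ to $x_0$, and send $Y\setminus S$ to $y_0$. The \emph{collapse} of $\leq$ onto $S$ is the preorder $\leq'$ defined by $u\leq'v$ iff $g(u)\leq g(v)$. It agrees with $\leq$ on $S$.

\begin{theo}\label{teo:partitions}
Suppose that $\Pi$ contains \textsc{DP1} and \textsc{DP2}.
\begin{enumerate}
\item $\Psi$ is a test for $\Pi$ at $\varphi$ iff it splits every tripartition adapted to $\varphi$ and $\Pi$.
\item $\Psi$ is a test for $\Pi$ iff it splits every tripartition.
\end{enumerate}
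\end{theo}
\begin{proof}
Statement 2 follows from statement 1, since $(A,B,K)$ is adapted to an input with $X=A\cup K$. In statement 1, necessity is Proposition~\ref{prop:landmark}. For sufficiency, suppose that $\dagger$ satisfies $\Pi$ and passes all members of $\Psi$ at $\varphi$, but is not relevant at $\varphi$. We will find an adapted tripartition that $\Psi$ does not split.

Call a proper subset $U$ of $\Omega$ \emph{unstable} if it meets both $X$ and $Y$, and there are graphs $G$ and $H$ such that:
\begin{enumerate}
\item[(a)] in each of $\leq_G$ and $\leq_H$, all worlds of $U\cap X$ are tied, and so are all worlds of $U\cap Y$;
\item[(b)] $\leq_G$ and $\leq_H$ agree on $U$;
\item[(c)] $\leq_G^*$ and $\leq_H^*$ do not agree on $U$.
\end{enumerate}
By \textsc{DP1} and \textsc{DP2}, the ties in (a) persist in $\leq_G^*$ and $\leq_H^*$. Therefore (c) implies
\begin{enumerate}
\item[(d)] $\leq_G^*$ and $\leq_H^*$ disagree on $\{x,y\}$ for \emph{every} $x\in U\cap X$ and $y\in U\cap Y$.
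\end{enumerate}

Some pair is not passed at $\varphi$. By \textsc{DP1} and \textsc{DP2}, it has one world in $X$ and one in $Y$, and since $|\Omega|\geq4$ it is unstable. So we can take a maximal unstable set $U$, with witnesses $G$ and $H$, and form the tripartition
\[
A=U\cap X,\qquad B=U\cap Y,\qquad K=\Omega\setminus U.
\]
It is adapted. Indeed, if $\textsc{Faith}\in\Pi$ and $K\cap X=\emptyset$, then all worlds of $X$ are tied in $\leq_G$ and in $\leq_H$. By Fact~\ref{fact:tied}, both $\leq_G^*$ and $\leq_H^*$ then put $X$ strictly below $Y$, contrary to (d).

Let $S\in\Psi$ contain some $x_0\in A$ and some $y_0\in B$. We must show that $K\subseteq S$. First, $S\not\subseteq U$. Otherwise $\leq_G$ and $\leq_H$ would agree on $S$ by (b), and so would $\leq_G^*$ and $\leq_H^*$, contrary to (d). Hence
\[
U'=U\cup(\Omega\setminus S)
\]
is a proper subset of $\Omega$.

By Fact~\ref{fact:rep}, there are graphs $G'$ and $H'$ defining the collapses of $\leq_G$ and $\leq_H$ onto $S$ through $x_0$ and $y_0$. The map $g$ sends $U'\cap X$ into $A$ and $U'\cap Y$ into $B$, so (a) and (b) hold for $U'$, $G'$ and $H'$. Since $\dagger$ passes $S$, the preorder $\leq_{G'}^*$ agrees with $\leq_G^*$ on $S$, and $\leq_{H'}^*$ agrees with $\leq_H^*$ on $S$. By (d), $\leq_{G'}^*$ and $\leq_{H'}^*$ disagree on $\{x_0,y_0\}$, which gives (c).

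Thus $U'$ is unstable. By maximality $\Omega\setminus S\subseteq U$, that is, $K\subseteq S$. \qed
\end{proof}

Collapses of total preorders are total. The transformation of Proposition~\ref{prop:landmark} preserves totality, and its failure of relevance is witnessed by linear orders. Hence Theorem~\ref{teo:partitions} and its consequences below also hold in the classical setting, where only total preorders are admitted as belief states.

\subsection{The smallest tests}

What remains is to count. We use two results from extremal set theory. A family of sets is \emph{2-cover-free} if no member is contained in the union of two others \cite{kautz}. Let $f(t)$ be the largest size of such a family of subsets of a $t$-element set.

\begin{fact}\label{fact:extremal}
\begin{enumerate}
\item (Milner~\cite{milner}) If no member of a family of subsets of a $t$-element set contains another, and any two members intersect, then the family has at most $m(t)=\binom{t}{\lfloor t/2\rfloor+1}$ members.
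\item (Erd\H{o}s, Frankl and F\"uredi~\cite{eff}) $1.134-o(1)\leq f(t)^{1/t}\leq1.25+o(1)$.
\end{enumerate}
\end{fact}

As is usual for separating systems \cite{spencer}, we describe a world $w$ by its \emph{type} $\tau(w)$, the set of members of $\Psi$ that it satisfies.

\begin{theo}\label{teo:number}
The least number of formulas in a test for $\Pi$ is:
\begin{enumerate}
\item if $\Pi$ contains \textsc{DP1} and \textsc{DP2}, the least $t$ with $m(t)\geq2^n$, which is $n+\frac12\log_2n+O(1)$;
\item otherwise, the least $t$ with $f(t)\geq2^n$, which lies between $3.1n$ and $5.6n$ for all large $n$.
\end{enumerate}
\end{theo}
\begin{proof}
We begin with statement 2. The triple $(x,y,z)$ is split iff $\Psi\setminus\tau(z)$ is not contained in the union of $\Psi\setminus\tau(x)$ and $\Psi\setminus\tau(y)$. By Theorem~\ref{teo:triples}, $\Psi$ is thus a test iff the complements of the types are $2^n$ distinct sets forming a 2-cover-free family. Every assignment of types is realised by some formulas, so the least size is as stated. The estimates follow from Fact~\ref{fact:extremal}, since $1/\log_21.25>3.1$ and $1/\log_21.134<5.6$.

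For the lower bound in statement 1, let $\Psi$ be a test and let $u\neq v$ be worlds. By Theorem~\ref{teo:partitions}, $\Psi$ splits the tripartition with $A=\{u\}$ and $K=\{v\}$, so $\tau(u)\not\subseteq\tau(v)$. It also splits the one with $A=\{u\}$ and $B=\{v\}$, so $\tau(u)\cap\tau(v)\neq\emptyset$. Milner's theorem gives $2^n\leq m(|\Psi|)$.

For the upper bound, let $t$ be least with $m(t)\geq2^n$, and let $r=\lfloor t/2\rfloor+1$. We first find a family of at most $2^n$ subsets of $\{1,\dots,t\}$, each of size $r$, such that
\begin{equation}\label{eq:rich}
\mbox{for all distinct }i,j,k,\mbox{ some member contains }i\mbox{ and }j\mbox{ but not }k.
\end{equation}
The values of $m(3),\dots,m(9)$ are $3,4,10,15,35,56,126$.
\begin{itemize}
\item If $n=2$, then $t=4$ and $r=3$. Take all four sets.
\item If $n=3$, then $t=5$ and $r=3$. Take all sets except $\{1,2,3\}$ and $\{3,4,5\}$. Each instance of (\ref{eq:rich}) has two candidates, which share two elements, so at most one of them was omitted.
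\item If $n=4$ or $n=5$, then $t=7$ and $r=4$. Take the complements of the seven lines of the Fano plane. Of the three lines through $k$, at least one avoids both $i$ and $j$.
\item If $n\geq6$, then $t\leq2n-3$, because $m(9)\geq2^6$ and $m(s+2)\geq2m(s)$ for all $s$. For each $k$, divide the other $t-1$ elements into four parts whose sizes differ by at most one. Each of the six unions of two parts has at most $\lfloor(t-1)/2\rfloor+1\leq r$ elements. Extend it to a set of size $r$ that avoids $k$. These sets satisfy (\ref{eq:rich}), and there are at most $6t\leq12n-18\leq2^n$ of them.
\end{itemize}

Since $m(t)\geq2^n$, we can enlarge the family to exactly $2^n$ sets of size $r$. Assign them bijectively to the worlds as types, and let $S_i=\{w\mid i\in\tau(w)\}$.

Suppose that $\{S_1,\dots,S_t\}$ does not split $(A,B,K)$, and take $x\in A$, $y\in B$ and $z\in K$. The types are distinct sets of the same size $r>t/2$, so there are
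\[
i\in\tau(x)\setminus\tau(z),\qquad j\in\tau(y)\setminus\tau(z),\qquad k\in\tau(x)\cap\tau(y).
\]
The set $S_i$ meets $A$ and omits $z$, so it is disjoint from $B$. Likewise, $S_j$ is disjoint from $A$. The set $S_k$ meets both $A$ and $B$, so it contains $K$. In particular $i,j,k$ are distinct, and (\ref{eq:rich}) gives a world in $(S_i\cap S_j)\setminus S_k$. This world belongs to none of $A$, $B$ and $K$, a contradiction.

By Theorem~\ref{teo:partitions}, $\{S_1,\dots,S_t\}$ is a test. The estimate of $t$ follows from $m(t)=\Theta(2^t/\sqrt t)$. \qed
\end{proof}

The formulas in these tests may be long, so it is natural to ask also for the shortest tests. The \emph{length} of $\Psi$ is the total number of occurrences of letters in its members. For this measure, the two cases have different orders of growth.

\begin{theo}\label{teo:length}
The least length of a test for $\Pi$ lies between $2n$ and $2n+3$ if $\Pi$ contains \textsc{DP1} and \textsc{DP2}, and between $2n^2$ and $4n(n-1)$ otherwise.
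\end{theo}
\begin{proof}
Put all formulas in negation normal form, which does not change their length. If a literal $\ell$ is false at $z$, let $z^\ell$ be the world obtained from $z$ by making it true. A formula that is false at $z$ and true at $z^\ell$ must contain $\ell$.

Suppose first that $\Pi$ contains \textsc{DP1} and \textsc{DP2}. We saw that a test has $\tau(z^\ell)\not\subseteq\tau(z)$. So each of the $2n$ literals occurs in it.

For the upper bound, fix distinct letters $p$ and $q$, and take all literals together with the clauses $\neg p\vee q$ and $\neg p\vee\neg q$. Suppose that this set does not split $(A,B,K)$, and take any $x\in A$, $y\in B$ and $z\in K$. Choose literals $\ell_x$ and $\ell_y$, both false at $z$, that are true at $x$ and at $y$ respectively. Then $\ell_x$ is false throughout $B$, and $\ell_y$ is false throughout $A$. They are therefore literals of two different letters, on both of which $x$ and $y$ differ.

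If some literal $\ell$ were true at both $x$ and $y$, it would involve a third letter and hold throughout $K$. A model of $\ell_x\wedge\ell_y\wedge\neg\ell$ would then lie in none of the three parts. Hence every world of $A$ differs from every world of $B$ on all letters, which forces $A=\{x\}$ and $B=\{y\}$. One of these two worlds falsifies $p$ and satisfies both clauses, while the other satisfies one clause. That clause must hold throughout $K$ as well, and so in all of $\Omega$, which is absurd.

Finally, any triple split by $\neg p$ is split by one of the two clauses. Dropping $\neg p$ leaves a test of length $2n+3$.

Suppose now that $\Pi$ does not contain both postulates. Let $\Psi$ be a test, and let $\Psi_\ell$ consist of its members that contain $\ell$. If $y$ and $z$ are distinct worlds falsifying $\ell$, a formula splitting $(z^\ell,y,z)$ lies in $\Psi_\ell$. So the sets $\tau(z)\cap\Psi_\ell$, for the $2^{n-1}\geq2$ worlds $z$ falsifying $\ell$, are pairwise incomparable. They cannot be all the subsets of $\Psi_\ell$, whence $|\Psi_\ell|\geq n$. Summing over the literals gives length at least $2n^2$.

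For the upper bound, take the $2n(n-1)$ clauses consisting of two literals of distinct letters. Given $(x,y,z)$, choose $\ell_x$ and $\ell_y$ as above. If they differ, $\ell_x\vee\ell_y$ splits the triple. If they are equal, use $\ell_x\vee\ell$, where $\ell$ is a literal of another letter that is false at $z$. \qed
\end{proof}

\subsection{Recognising Lexicographic Revision}

For revisions, relevance determines the operation. This is essentially known \cite{glaister,chandler}, and we include the short argument for preorders.

\begin{fact}\label{fact:lex}
A transformation satisfying \textsc{Faith}, \textsc{DP1} and \textsc{DP2} is relevant at $\varphi$ iff, for every $G$, the preorder $\leq_G^*$ is the Lexicographic Revision of $\leq_G$ by $\varphi$.
\end{fact}
\begin{proof}
Lexicographic Revision passes every pair. Conversely, take $x\in X$ and $y\in Y$, and let $G'$ define the collapse of $\leq_G$ onto $\{x,y\}$. Fact~\ref{fact:tied} gives $x<_{G'}^*y$. If $\{x,y\}$ is passed, then $x<_G^*y$ too. \qed
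\end{proof}

Theorem~\ref{teo:number} thus gives the exact number of fixed formulas that single out Lexicographic Revision among the Darwiche--Pearl revisions. If the formulas may depend on the input, their number no longer depends on the language.

\begin{coro}\label{coro:two}
Let $\neg\varphi$, $\varphi\wedge\chi$ and $\varphi\wedge\neg\chi$ each be consistent. A transformation satisfying \textsc{Faith}, \textsc{DP1} and \textsc{DP2} performs Lexicographic Revision at $\varphi$ iff it passes $\neg\varphi\vee\chi$ and $\neg\varphi\vee\neg\chi$ at $\varphi$. No single formula suffices, even under all six postulates.
\end{coro}
\begin{proof}
The two formulas define $Y\cup X_1$ and $Y\cup X_2$, where $X_1$ and $X_2$ are nonempty and partition $X$. Suppose that they do not split an adapted tripartition $(A,B,K)$. By symmetry, let $A$ meet $X_1$. Then $K\subseteq Y\cup X_1$, so $X_2\subseteq A$, and therefore $K\subseteq Y\cup X_2$. This gives $K\cap X=\emptyset$, a contradiction. Theorem~\ref{teo:partitions} and Fact~\ref{fact:lex} now give the first claim.

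For the second, observe that $|X|\geq2$, so any $x\in X$ and $y\in Y$ give an adapted tripartition with $A=\{x\}$ and $B=\{y\}$. The set $\Omega$ does not split it. For any other set $S$, choose $x$ or $y$ outside $S$. \qed
\end{proof}

At the inputs not covered by this corollary, we have $|X|\leq1$ or $Y=\emptyset$, and the three postulates already force Lexicographic Revision.

Even fixed formulas can be few, if a small proportion of the inputs is set aside.

\begin{coro}
Let $\Pi$ contain \textsc{DP1} and \textsc{DP2}, and let $p$ and $q$ be distinct letters. Then $\{p,\ \neg p\vee q,\ \neg p\vee\neg q\}$ is a test for $\Pi$ at every $\varphi$ such that each of $\neg p$, $p\wedge\neg q$ and $p\wedge q$ is consistent both with $\varphi$ and with $\neg\varphi$.
\end{coro}
\begin{proof}
The last three formulas partition $\Omega$ into three blocks, and the test consists of their complements. Suppose that it does not split an adapted $(A,B,K)$. A world of $A$ and a world of $B$ both avoid some block $D$, so $K$ is disjoint from $D$. Since $D$ meets $X$ and $Y$, it meets $A$ and $B$. The complements of the other two blocks contain $D$, and hence contain $K$. So $K$ meets no block, a contradiction. \qed
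\end{proof}

Each block has at least $2^{n-2}$ worlds. Counting inputs up to logical equivalence, the proportion left out is thus at most $6\cdot2^{-2^{n-2}}$.

\section{Final Considerations}
\label{sec:final}

We have determined how much of the quantification over formulas in the characterisation of relevance by Souza and Moreira~\cite{source} is needed. For every combination of the six postulates considered, a linear number of formulas is necessary and sufficient. Only the joint presence of \textsc{DP1} and \textsc{DP2} changes which sets of formulas work. Since \textsc{Faith} is not required for this saving, it applies to any change that preserves the order on each side of the input, whether or not it is a revision.

These results concern the formulas $\psi$. Passing one formula is still a condition on all pairs of $\psi$-equivalent graphs, so we make no claim about the running time of deciding relevance. We have also relied on the language being finite and on worlds being valuations, which is what lets every preorder be presented by a graph.

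Two questions remain. In the second case of Theorem~\ref{teo:number}, finding the optimal coefficient of $n$ is equivalent to finding the growth rate of 2-cover-free families, which we do not settle. Moreover, the counterexample without \textsc{DP1} in Theorem~\ref{teo:triples} turns ties into incomparabilities. We do not know the size of the smallest test when \textsc{Faith} and \textsc{DP2} are assumed, \textsc{DP1} is not, and all belief states must be total.

\end{document}
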